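\documentclass{llncs}

\usepackage{amssymb,amsmath}

\newtheorem{observation}{Observation}

\newcommand{\like}{\textsc{Like}}
\newcommand{\blike}{\textsc{Balanced Like}}
\newcommand{\ranking}{\textsc{Ranking}}
\newcommand{\arank}{\textsc{Attenuated Ranking}}
\newcommand{\lrank}{\textsc{Level Ranking}}
\newcommand{\llike}{\textsc{Level Like}}

\begin{document}

\title{Most Competitive Envy-Free Mechanisms\\ in Online Fair Division}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We ask how much \emph{envy-freeness ex ante} costs an online mechanism that tries to give as many agents as possible an item they like. Agents are sincere and an oblivious adversary chooses the items. With 0/1 utilities, \blike\ is envy-free ex ante but guarantees only half of the optimal matching size. \ranking\ guarantees the best possible fraction $1-\frac1e$, but we observe that it is not envy-free ex ante. Our main result is that, with 0/1 utilities, envy-freeness costs nothing: there is an online matching mechanism that is exactly envy-free ex ante and guarantees $1-\frac1e$. A polynomial-time version is still exactly envy-free ex ante and guarantees $1-\frac1e-\varepsilon$. If agents may receive several items, the mechanism can be completed so that it is also Pareto efficient, bounds the envy ex post by two items, and is most competitive for the matching size, the utilitarian welfare and the egalitarian welfare at once. With general utilities, in contrast, the best fraction of the optimal matching size that is compatible with envy-freeness ex ante is $(2+o(1))/\sqrt n$ for $n$ agents.
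\end{abstract}

\section{Introduction}\label{sec:intro}

An online allocation mechanism has to give away each item before it sees the next one. We usually want two things from it. It should serve many agents, and it should treat them fairly. For example, a food bank would like to reach as many charities as possible each day. It would also like to assure every charity that no other charity had better prospects for the products it asked for. The first goal is measured by the \emph{expected matching size}, the objective of online bipartite matching \cite{kvv}. The second is the axiom of \emph{envy-freeness ex ante} from online fair division \cite{aagw}.

Aleksandrov and Walsh \cite{aw} brought these two subjects together. They treated the matching algorithm \ranking\ as a fair division mechanism, and they measured the fair division mechanisms \like\ and \blike\ by their matching size. \ranking\ has the optimal ratio $\frac e{e-1}$, whereas \blike\ has ratio 2. They also list envy-freeness ex ante among the properties of \ranking\ with 0/1 utilities, in which case the two goals would plainly be compatible. However, \ranking\ violates this axiom already with three agents; see Example~\ref{ex:envy}.

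This raises a question that appears not to have been studied. What is the most competitive mechanism \emph{among those that are envy-free ex ante}? The best ratio that we know of for such a mechanism is the ratio 2 of \blike. For divisible items, water-filling \cite{kp} would be both envy-free and most competitive. For indivisible items, we cannot simply use its shares as probabilities, because fractional matchings cannot in general be rounded online without loss \cite{bnw,djk}.

\emph{Our contributions:} We answer the question for sincere agents and an oblivious adversary. With 0/1 utilities, the best ratio of a mechanism that is envy-free ex ante is $\frac e{e-1}$, the same as without the axiom (Theorem~\ref{thm:main}). Our mechanism, \lrank, performs a separate water-filling for each of $K$ possible ranks of an agent. The resulting shares are envy-free, and we show that they can be realized online exactly (Theorem~\ref{thm:round}). The ratio $\frac e{e-1}$ is attained by a limit of these mechanisms as $K$ grows. In polynomial time, we can come arbitrarily close to it while keeping envy-freeness exact (Theorem~\ref{thm:poly}).

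\lrank\ gives each agent at most one item and discards some items. We complete it to a mechanism that, with 0/1 utilities, is also Pareto efficient, has envy at most 2 ex post, and is most competitive for all three objectives of \cite{aw} (Theorem~\ref{thm:all}). Finally, with general utilities, the best ratio for the matching size under envy-freeness ex ante is $(\frac12+o(1))\sqrt n$, and \like\ attains it (Theorem~\ref{thm:general}). We do not claim that the new mechanisms are strategy-proof.

Section~\ref{sec:pre} fixes the model. Sections~\ref{sec:with} and~\ref{sec:without} treat 0/1 utilities with and without discards, and Section~\ref{sec:general} treats general utilities. Section~\ref{sec:rel} covers related work and open problems.

\section{Preliminaries}\label{sec:pre}

{\bf Online fair division instance:} There are agents $1,\ldots,n$ and indivisible items $o_1,\ldots,o_m$. Agent $i$ has utility $u_{ij}\geq0$ for $o_j$, and utilities are additive. Agent $i$ \emph{likes} $o_j$ if $u_{ij}>0$. We write $N_j$ for the set of agents who like $o_j$, and assume that it is non-empty. We write $\nu$ for the size of a maximum matching of agents to items they like. The instance has a \emph{perfect allocation} if $\nu=m=n$.

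{\bf Online setting:} The adversary fixes the instance in advance. In round $j$, the agents sincerely report their utilities for $o_j$. The mechanism then irrevocably gives $o_j$ to an agent in $N_j$ or discards it. It knows $n$ but not $m$. We write $p_{ij}$ for the probability that agent $i$ receives $o_j$.

{\bf Fair division axioms:} A mechanism is \emph{envy-free ex ante} if, on every instance,
\[
\sum_{j}p_{ij}u_{ij}\ \geq\ \sum_{j}p_{hj}u_{ij}\qquad\text{for all agents $i,h$.}
\]
Every prefix of an instance is an instance, so these inequalities then hold after every round. A mechanism has \emph{envy at most $r$ ex post} if, in every outcome, no agent values another bundle more than $r$ above their own. It is \emph{Pareto efficient} if no outcome is Pareto dominated by an allocation and its expected utilities are not Pareto dominated by those of a lottery.

{\bf Mechanisms:} \like\ gives $o_j$ to a uniformly random agent in $N_j$. \blike\ chooses uniformly among the agents in $N_j$ who hold the fewest items \cite{aagw}. \ranking\ draws one uniformly random order of the agents at the start. It gives $o_j$ to the first agent in $N_j$ who holds no item, and discards $o_j$ if there is none \cite{kvv}.

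{\bf Objectives:} We use the three objectives of \cite{aw}. The \emph{expected matching size} (ES) is the expected number of agents who receive at least one item. Its offline optimum is $\nu$. The \emph{utilitarian welfare} (UW) is the sum of the agents' expected utilities, and the \emph{egalitarian welfare} (EW) is their minimum.

{\bf Performance measures:} A mechanism is \emph{$c$-competitive} for an objective if it obtains at least $1/c$ of the offline optimum on every instance. It is \emph{most competitive} if no online mechanism has a smaller ratio. Constant ratios refer to the worst case over all $n$. By \cite{kvv}, every randomized online matching algorithm matches at most $(1-\frac1e)n+o(n)$ agents in expectation on some instance with a perfect allocation. Giving further items to a matched agent does not increase (ES). Hence no mechanism has a constant ratio below $\frac e{e-1}$ for (ES).

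\begin{example}\label{ex:envy} {\bf (Envy under \ranking)}
Take three agents with 0/1 utilities, and let $N_1=\{1,3\}$, $N_2=\{1,2\}$ and $N_3=\{3\}$. There is a perfect allocation. Agent 1 receives nothing exactly when they are last in the order, so their expected utility is $\frac23$. Agent 2 receives $o_2$ unless the order is $3,1,2$. Agent 1 therefore values the lottery of agent 2 at $\frac56>\frac23$. \qed
\end{example}

\section{Online Fair Division with Discards}\label{sec:with}

In this section, utilities are 0/1 and each agent receives at most one item. The envy ex post is therefore at most 1.

In Example~\ref{ex:envy}, agents 1 and 2 face different competition for $o_2$. The rival of agent 1 is always present, whereas the rival of agent 2 has often been served already. We will remove such differences by offering an item on the same terms to all agents who like it. We first determine terms that can be honoured for every agent.

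\subsection{Prescribed Probabilities}\label{sec:round}

Fix a positive integer $K$. The mechanism \arank\ has parameters $q_{ij}(k)\in[0,1]$ for $k=1,\ldots,K$, with $q_{ij}(k)=0$ if $i\notin N_j$. Each agent $i$ has a \emph{rank} $x_i$, uniform in $\{1,\ldots,K\}$, and coins $\xi_{ij}$, uniform in $[0,1)$. All of these are independent. Agent $i$ is \emph{active} for $o_j$ if $\xi_{ij}<q_{ij}(x_i)$. In round $j$, each active agent who holds no item \emph{claims} $o_j$. The claimant with the least pair $(x_i,i)$ receives it, and an unclaimed item is discarded. Pairs and triples are always ordered lexicographically.

Define
\begin{align*}
y_{ij}(k)&=\Pr[\,i\text{ receives }o_j\mid x_i=k\,],\\
f_{ij}(k)&=\Pr[\,i\text{ holds no item before round $j$, and}\\
&\qquad\quad\text{no $h$ with $(x_h,h)<(k,i)$ claims $o_j$}\mid x_i=k\,].
\end{align*}
The second event does not involve $\xi_{ij}$, so $y_{ij}(k)=q_{ij}(k)f_{ij}(k)$. Index the parameter $q_{ij}(k)$ by the triple $(j,k,i)$. Then $f_{ij}(k)$ depends only on parameters with earlier triples.

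A \emph{schedule} consists of numbers $w_{ij}(k)\geq0$, with $w_{ij}(k)=0$ if $i\notin N_j$, where the numbers for $o_j$ are determined by $N_1,\ldots,N_j$. These are the values that we want $y_{ij}(k)$ to take. The \emph{load} of agent $i$ and the \emph{remainder} of item $o_j$ at rank $k$ are
\[
\ell_{ij}(k)=\sum_{s\leq j}w_{is}(k),\qquad
r_j(k)=1-\frac1K\sum_{k'\leq k}\ \sum_{h=1}^n w_{hj}(k').
\]
In particular, $\ell_{i0}(k)=0$ and $r_j(0)=1$. The schedule is \emph{safe} if
\begin{equation}\label{eq:safe}
\ell_{ij}(k)\leq r_j(k)\qquad\text{whenever }w_{ij}(k)>0.
\end{equation}

\begin{lemma}\label{lem:avail}
Let $w$ be a safe schedule and let the parameters $q$ be arbitrary. If $y\leq w$ at all triples before $(j,k,i)$, then $f_{ij}(k)\geq w_{ij}(k)$.
\end{lemma}

\begin{proof}
Fix the ranks and coins. An agent receives the earliest item for which they are active and which no agent with a smaller pair receives. We therefore obtain the same allocation if the agents take turns in increasing order of $(x_h,h)$, each taking the earliest untaken item for which they are active.

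Let $T$ be the set of items taken by the agents $h$ with $(x_h,h)<(k,i)$. These agents include $i$ when $x_i<k$. Let $T'$ be the corresponding set when agent $i$ is deleted and all parameters, ranks and coins are kept.

We claim that $T'\subseteq T$. Suppose that, before some turn, the sets of taken items without and with agent $i$ satisfy $B'\subseteq B$. A turn of agent $i$ can only enlarge $B$. If another agent takes an item $o$ in the run without $i$, then all earlier items for which they are active lie in $B'$. So either $o\in B$ already, or the agent takes $o$ in both runs. The claim follows by induction.

The set $T'$ is independent of $x_i$, and $T=T'$ when $x_i=k$. Hence
\begin{align*}
\Pr[o_j\in T\mid x_i=k]&=\Pr[o_j\in T']\leq\Pr[o_j\in T]\\
&=\frac1K\sum_{(k',h)<(k,i)}y_{hj}(k')\ \leq\ 1-r_j(k).
\end{align*}
Some agent $h$ with $(x_h,h)<(k,i)$ claims $o_j$ exactly when $o_j\in T$. Also, given $x_i=k$, agent $i$ holds an item before round $j$ with probability $\sum_{s<j}y_{is}(k)\leq\ell_{i,j-1}(k)$. A union bound gives
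\[
f_{ij}(k)\geq r_j(k)-\ell_{i,j-1}(k).
\]
If $w_{ij}(k)>0$, this is at least $w_{ij}(k)$ by \eqref{eq:safe}. Otherwise there is nothing to prove. \qed
\end{proof}

\begin{theorem}\label{thm:round}
For every safe schedule $w$, there is an online mechanism that gives each agent at most one item and satisfies $p_{ij}=\frac1K\sum_kw_{ij}(k)$ for all $i$ and $j$.
\end{theorem}

\begin{proof}
We choose the parameters of \arank\ in the order of their triples. Put $q_{ij}(k)=w_{ij}(k)/f_{ij}(k)$ if $w_{ij}(k)>0$, and $q_{ij}(k)=0$ otherwise. Suppose inductively that $y=w$ at all earlier triples. By Lemma~\ref{lem:avail}, the new parameter is well defined and lies in $[0,1]$. It gives $y_{ij}(k)=w_{ij}(k)$. The parameters for $o_j$ depend only on $N_1,\ldots,N_j$, so the mechanism is online. Averaging over $x_i$ gives the formula for $p_{ij}$. \qed
\end{proof}

\subsection{Expected Matching Size}\label{sec:size}

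It remains to find a safe schedule that is both envy-free and competitive. We call $w$ a \emph{level schedule} if there are \emph{levels} $\lambda_j(k)\geq0$, common to all agents, such that
\begin{equation}\label{eq:level}
w_{ij}(k)=\bigl(\lambda_j(k)-\ell_{i,j-1}(k)\bigr)^+\qquad\text{for all }i\in N_j.
\end{equation}
Here $t^+=\max\{t,0\}$. Thus $\ell_{ij}(k)$ is the highest level at rank $k$ among the first $j$ items that agent $i$ likes, or 0 if they like none of these items. We write $z_{ij}=\frac1K\sum_kw_{ij}(k)$ for the \emph{shares} of the schedule.

\begin{lemma}\label{lem:ef}
In a level schedule, $\sum_{j\leq t}z_{hj}u_{ij}\leq\sum_{j\leq t}z_{ij}u_{ij}$ for all agents $i,h$ and all rounds $t$.
\end{lemma}

\begin{proof}
Fix $k$. The intervals $(\ell_{h,j-1}(k),\ell_{hj}(k)]$ for $j\leq t$ are disjoint and have lengths $w_{hj}(k)$. If the $j$-th interval is non-empty, its right endpoint is $\lambda_j(k)$. If also agent $i$ likes $o_j$, this endpoint is at most $\ell_{it}(k)$. Hence
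\[
\sum_{j\leq t}w_{hj}(k)u_{ij}\leq\ell_{it}(k)=\sum_{j\leq t}w_{ij}(k)u_{ij}.
\]
Now average over $k$. \qed
\end{proof}

Let $\gamma_K=1-(1+\frac1K)^{-K}$. Since $(1+\frac1K)^{K+1}\geq e$, we have
\begin{equation}\label{eq:gamma}
\gamma_K\geq1-\frac1e-\frac1{eK}\geq\Bigl(1-\frac1K\Bigr)\Bigl(1-\frac1e\Bigr).
\end{equation}

\begin{lemma}\label{lem:size}
Let $0\leq\eta\leq1$. If a level schedule satisfies $\lambda_j(k)\geq r_j(k)-\eta$ for all $j$ and $k$, then $\sum_{i,j}z_{ij}\geq(1-\eta)\gamma_K\,\nu$.
\end{lemma}

\begin{proof}
Let $S_k=\sum_j(1-r_j(k))$. Its terms are non-negative, $S_0=0$ and $S_K=\sum_{i,j}z_{ij}$. Let $M^*$ be a maximum matching. For $(i,j)\in M^*$, we have $\ell_{im}(k)\geq\lambda_j(k)\geq r_j(k)-\eta$. Therefore
\[
K(S_k-S_{k-1})=\sum_i\ell_{im}(k)\geq\sum_{(i,j)\in M^*}\bigl(r_j(k)-\eta\bigr)\geq(1-\eta)\nu-S_k.
\]
For $D_k=(1-\eta)\nu-S_k$, this says $D_k\leq\frac K{K+1}D_{k-1}$. Hence $D_K\leq(1-\gamma_K)(1-\eta)\nu$, which is the claim. \qed
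\end{proof}

We can now define \lrank\ with $K$ ranks. In round $j$, for $k=1,\ldots,K$ in turn, let $\lambda_j(k)$ be the solution $\lambda$ of
\begin{equation}\label{eq:water}
\lambda+\frac1K\sum_{i\in N_j}\bigl(\lambda-\ell_{i,j-1}(k)\bigr)^+=r_j(k-1),
\end{equation}
and define $w_{ij}(k)$ by \eqref{eq:level}. The left side of \eqref{eq:water} is continuous, strictly increasing, zero at $\lambda=0$ and at least $\lambda$. So there is a unique solution, and it lies in $[0,r_j(k-1)]$ if $r_j(k-1)\geq0$. Equation \eqref{eq:water} says precisely that $r_j(k)=\lambda_j(k)$. In particular, all remainders are non-negative by induction.

If $w_{ij}(k)>0$, then $\ell_{ij}(k)=\lambda_j(k)=r_j(k)$. The schedule is therefore safe. \lrank\ is the mechanism that Theorem~\ref{thm:round} provides for it.

\begin{example}\label{ex:level} {\bf (Envy removed)}
Take $K=1$ in Example~\ref{ex:envy}. For $o_1$, equation \eqref{eq:water} reads $3\lambda=1$, so $p_{11}=p_{31}=\frac13$. For $o_2$, it reads $2\lambda+(\lambda-\frac13)^+=1$, so $\lambda=\frac49$, $p_{12}=\frac19$ and $p_{22}=\frac49$. Agent 1 now values both their own lottery and that of agent 2 at $\frac49$. \qed
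\end{example}

\begin{theorem}\label{thm:main}
With 0/1 utilities, \lrank\ with $K$ ranks is envy-free ex ante and has expected matching size at least $\gamma_K\,\nu$. Moreover, there is an online mechanism that gives each agent at most one item, is envy-free ex ante and is $\frac e{e-1}$-competitive for (ES). It is thus most competitive among all online mechanisms.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:round}, $p_{ij}=z_{ij}$. The first statement follows from Lemma~\ref{lem:ef} and from Lemma~\ref{lem:size} with $\eta=0$.

For the second, fix $n$. There are countably many sequences $\mathcal I=(N_1,\ldots,N_m)$. On each of them, \lrank\ with $K$ ranks induces a distribution $P^K_{\mathcal I}$ on the finite set of matchings. By compactness and a diagonal argument, there is a sequence of values $K\to\infty$ along which $P^K_{\mathcal I}$ converges for every $\mathcal I$. Call the limit $P_{\mathcal I}$.

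If $\mathcal I'$ is a prefix of $\mathcal I$, then $P^K_{\mathcal I'}$ is the marginal of $P^K_{\mathcal I}$ on the items of $\mathcal I'$. The same is then true of the limits. We can therefore generate $P_{\mathcal I}$ online: in round $j$, draw the decision from $P_{(N_1,\ldots,N_j)}$ conditioned on the earlier decisions. The envy-freeness inequalities pass to the limit, and $\gamma_K\to1-\frac1e$. Optimality is the bound from \cite{kvv} stated in Section~\ref{sec:pre}. \qed
\end{proof}

\subsection{Running Time}\label{sec:time}

The levels are explicit, but we do not know how to compute the probabilities $f_{ij}(k)$ exactly in polynomial time. Estimating them would, by itself, give only approximate envy-freeness. We next show how to make all sampling errors fall on the matching size. We count drawing a uniform integer from a range of polynomial size as one step.

\begin{theorem}\label{thm:poly}
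With 0/1 utilities and for every integer $K\geq\max\{n,8\}$, there is an online mechanism that gives each agent at most one item, takes time polynomial in $K$ per item, is exactly envy-free ex ante, and has expected matching size at least $(1-\frac7K)(1-\frac1e)\nu$.
\end{theorem}

\begin{proof}
We use Hoeffding's inequality \cite{hoeffding}: the average of $R$ independent 0/1 variables exceeds its mean by $\delta$ or more with probability at most $e^{-2R\delta^2}$, and likewise for falling short of it.

\emph{The schedule.} Let $\lambda_j(k)$ be the largest non-negative multiple of $1/K$ at which the left side of \eqref{eq:water} is at most the right side, and define $w$ by \eqref{eq:level}. By induction on $k$, we have $0\leq\lambda_j(k)\leq r_j(k)$, so the schedule is safe. The left side of \eqref{eq:water} has slope at most $1+n/K\leq2$. Maximality therefore gives $\lambda_j(k)\geq r_j(k)-2/K$, and Lemma~\ref{lem:size} applies with $\eta=2/K$.

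All entries of $w$ are multiples of $1/K$ and all loads are at most 1. Hence at most $nK^2\leq K^3$ entries are positive in the whole run. Each share $z_{ij}$ is a multiple of $K^{-2}$.

\emph{The parameters.} Put $q_{ij}(k)=0$ if $w_{ij}(k)=0$. Treat the positive entries in the order of their triples. For each of them, compute an estimate $\hat f$ of $f_{ij}(k)$ from $3K^5$ fresh simulations with the parameters chosen so far, and put
\[
q_{ij}(k)=\min\Bigl\{1,\ \frac{w_{ij}(k)}{\hat f+K^{-2}}\Bigr\}.
\]
Call the estimate \emph{accurate} if $|\hat f-f_{ij}(k)|\leq K^{-2}$. Given the earlier estimates, it is inaccurate with probability at most $2e^{-6K}$. If all estimates are accurate, then
\begin{equation}\label{eq:sandwich}
(1-2/K)\,w_{ij}(k)\leq y_{ij}(k)\leq w_{ij}(k)\qquad\text{at all triples.}
\end{equation}
To see this, consider a positive entry, assume \eqref{eq:sandwich} at the earlier triples, and drop the indices. Lemma~\ref{lem:avail} gives $f\geq w\geq1/K$. Since $f\leq\hat f+K^{-2}\leq f+2K^{-2}$, we obtain
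\[
w\ \geq\ qf\ \geq\ \min\Bigl\{f,\ \frac{wf}{f+2K^{-2}}\Bigr\}\ \geq\ \frac w{1+2/K}\ \geq\ (1-2/K)\,w.
\]

\emph{The allocation.} Run $R=3K^7$ copies of \arank\ with these parameters. Their ranks and coins are independent of each other and of the simulations above. At the start, independently choose one copy uniformly at random and call it \emph{real}. Let $b_{ij}=R(1-3/K)z_{ij}$, which is an integer.

In round $j$, check whether, for every agent $i$, at least $b_{ij}$ copies give $o_j$ to $i$. If not, \emph{stop}: discard $o_j$ and all later items. Otherwise, for each $i$, \emph{mark} the first $b_{ij}$ of these copies. Give $o_j$ to agent $i$ if the real copy is marked for $i$ in this round, and discard $o_j$ if the real copy is unmarked. The marks have no effect on how the copies continue. An agent receives at most one item because this holds in the real copy.

\emph{Envy-freeness.} Condition on all randomness except the choice of the real copy. This fixes the marks and the number $t\leq m$ of rounds completed without stopping. Agent $i$ then receives $o_j$ with probability exactly $b_{ij}/R=(1-3/K)z_{ij}$ if $j\leq t$, and with probability 0 otherwise. These probabilities are envy-free by Lemma~\ref{lem:ef}, whether or not the estimates were accurate. Averaging preserves the inequalities.

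\emph{Matching size.} The parameters do not depend on the copies, so we may regard them as defined for the whole instance. Condition on them, and suppose that all estimates are accurate. If $z_{ij}>0$, then by \eqref{eq:sandwich} the number of copies that give $o_j$ to $i$ is binomial with mean at least
\[
R(1-2/K)z_{ij}\geq b_{ij}+RK^{-3}.
\]
It falls below $b_{ij}$ with probability at most $e^{-6K}$. At most $K^3$ shares are positive. Including the risk of an inaccurate estimate, the mechanism stops with probability at most $3K^3e^{-6K}\leq1/K$. By Lemma~\ref{lem:size} and \eqref{eq:gamma}, its expected matching size is at least
\[
\Bigl(1-\frac1K\Bigr)\Bigl(1-\frac3K\Bigr)\Bigl(1-\frac2K\Bigr)\gamma_K\,\nu\ \geq\ \Bigl(1-\frac7K\Bigr)\Bigl(1-\frac1e\Bigr)\nu.
\]

\emph{Time.} A simulation needs only the items with a positive entry, and there are at most $K^3$ of them. All parameters are rationals with denominators polynomial in $K$. So each round takes time polynomial in $K$. \qed
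\end{proof}

For example, $K=\max\{n,8\}$ gives an expected matching size of at least $(1-\frac1e)\nu-5$. Taking also $K\geq7/\varepsilon$ gives at least $(1-\frac1e-\varepsilon)\nu$.

\section{Online Fair Division without Discards}\label{sec:without}

Utilities are still 0/1, but agents may now receive several items. The mechanism \llike\ has two stages. The first stage is the $\frac e{e-1}$-competitive mechanism of Theorem~\ref{thm:main}. Every item that it discards goes at once to the second stage, which is \blike. Each stage takes into account only the allocations that it has made itself.

We need the following result of Aleksandrov, Aziz, Gaspers and Walsh \cite[Theorem 8]{aagw}. Its proof is sketched there, and we include a full argument for completeness.

\begin{lemma}\label{lem:bl}
With 0/1 utilities, \blike\ is envy-free ex ante and has envy at most 1 ex post.
\end{lemma}

\begin{proof}
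Fix agents $i\neq h$, and call an item \emph{common} if both like it. Let $c_g$ be the current number of items of agent $g$, and let $d$ be the current number of common items of agent $h$. Just before $h$ wins a common item, we have $d\leq c_h\leq c_i$. So $d\leq c_i+1$ at all times, which is the bound ex post.

For a common item $o_j$, let $E_j$ be the event that $d=c_h=c_i$ just before round $j$. Define two further events:
\begin{itemize}
\item $B_j$: $E_j$ holds, $h$ wins $o_j$, and $i$ wins no later item;
\item $G_j$: $E_j$ holds, $i$ wins $o_j$, and $h$ wins no later common item.
\end{itemize}
If $d=c_i+1$ at the end, then $B_j$ holds for the last common item won by $h$. Under $G_j$, we have $c_i\geq d+1$ at all times after round $j$, so the events $G_j$ are disjoint. At the end, therefore, $\mathbb E[c_i-d]\geq\sum_j(\Pr[G_j]-\Pr[B_j])$. It suffices to show that $\Pr[G_j]\geq\Pr[B_j]$.

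Fix a history in $E_j$, with $c_i=c_h=a$. Agents $i$ and $h$ are equally likely to win $o_j$. We couple a continuation $B$, in which $h$ has won it, with a continuation $G$, in which $i$ has won it. In each later round, ties in $B$ are broken by a fresh uniformly random order of the agents. In $G$ we use the same order, except that $i$ and $h$ exchange places if the item is common. We claim that, as long as $i$ wins nothing in $B$, agent $h$ wins no common item in $G$ and $c^G_g\leq c^B_g$ for all $g\neq i$. The inequalities hold just after round $j$.

Consider a later round whose winner in $B$ is $b\neq i$. Suppose first that the item is common. Then $b\neq h$, since $c_h^B>a=c_i^B$. Agent $b$ beats $i$ in $B$. In $G$, the count of $b$ is no larger, while $h$ has count at least $a$ and takes the place of $i$ in the order. So $b$ beats $h$ in $G$, and $h$ does not win.

Now let the item be common or not, and let $g$ be its winner in $G$. If $g\in\{i,b\}$, the inequalities persist. Otherwise, $g$ and $b$ keep their places in the two orders. Agent $g$ beats $b$ in $G$ but loses to $b$ in $B$, although $c_b^G\leq c_b^B$. Hence $c_g^G<c_g^B$ before the round, and the inequalities persist again. This proves the claim, and so $\Pr[G_j]\geq\Pr[B_j]$. \qed
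\end{proof}

\begin{theorem}\label{thm:all}
With 0/1 utilities, \llike\ is envy-free ex ante, has envy at most 2 ex post and is Pareto efficient. It is most competitive for each of (ES), (UW) and (EW), with ratios $\frac e{e-1}$, $1$ and $n$.
\end{theorem}

\begin{proof}
Condition on the run of the first stage. The second stage then faces a fixed sequence of items, so Lemma~\ref{lem:bl} applies to it. Both stages are thus envy-free ex ante and have envy at most 1 ex post. Adding the inequalities for the two stages proves the two claims about envy.

Every item goes to an agent who likes it. So every outcome has the maximum utilitarian welfare $m$, which implies Pareto efficiency. The second stage cannot reduce the number of agents served, so the claim for (ES) follows from Theorem~\ref{thm:main}.

For (EW), sum the envy-freeness inequalities of agent $i$ over all $h$. Since $\sum_hp_{hj}=1$, the expected utility of $i$ is at least $\frac1n\sum_ju_{ij}$. No offline allocation or lottery gives $i$ more than $\sum_ju_{ij}$, so the ratio is at most $n$. As shown in \cite{aw}, this cannot be improved. Indeed, if all agents like $o_1$, some agent receives it with probability at most $\frac1n$. Let each of the other $n-1$ agents be the only one to like one further item. The mechanism then has egalitarian welfare at most $\frac1n$, and the optimum is 1. \qed
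\end{proof}

We may instead use the mechanism of Theorem~\ref{thm:poly} as the first stage. The same proof then gives a polynomial-time mechanism with all these properties, except that its guarantee for (ES) is multiplied by $1-\frac7K$.

\section{Online Fair Division with General Utilities}\label{sec:general}

Our mechanisms use only the sets $N_j$, so they can be run with general utilities and keep their guarantees for (ES). They also remain envy-free ex ante if agents prefer earlier items, for example because they discount the future.

\begin{observation}\label{obs:impatient}
Suppose that the positive utilities of each agent are non-increasing in the order of arrival. Then the mechanisms of Theorems~\ref{thm:main},~\ref{thm:poly} and~\ref{thm:all} are envy-free ex ante.
\end{observation}

Indeed, the utility vector of agent $i$ is then a non-negative combination of the indicator vectors of the sets $\{j\leq t:i\in N_j\}$. For each of these vectors, the required inequality is envy-freeness with 0/1 utilities after round $t$. With unrestricted utilities, no constant ratio is possible.

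\begin{theorem}\label{thm:general}
With general utilities, every online mechanism that is envy-free ex ante has expected matching size at most $2\sqrt n+1$ on some instance with a perfect allocation. \like\ is envy-free ex ante and has expected matching size at least $2\sqrt\nu-5\nu^{1/4}-12$ on every instance. Hence the best ratio for (ES) under envy-freeness ex ante is $(\frac12+o(1))\sqrt n$.
\end{theorem}

\begin{proof}
Let $b=\lceil\sqrt n\rceil$. For $j\leq n-b$, item $o_j$ has utility $(n+1)^j$ for agents $1,\ldots,b$, utility 1 for agent $b+j$, and utility 0 for the others. Each of the agents $1,\ldots,b$ is the only one to like one of the last $b$ items. There is a perfect allocation.

Fix $j\leq n-b$. Some agent $i\leq b$ has $p_{ij}\leq1/b$. After round $j$, this agent does not envy agent $b+j$, so
\[
(n+1)^j\,p_{b+j,j}\ \leq\ \frac{(n+1)^j}b+\sum_{s<j}(n+1)^s\ \leq\ (n+1)^j\Bigl(\frac1b+\frac1n\Bigr).
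\]
Agent $b+j$ likes no other item. The expected matching size is therefore at most $b+(n-b)(\frac1b+\frac1n)\leq b+\frac nb\leq2\sqrt n+1$.

\like\ is envy-free ex ante because $p_{ij}\geq p_{hj}$ whenever $i\in N_j$ \cite{aagw}. Let $\mu_i=\sum_{j:\,i\in N_j}1/|N_j|$. The rounds are independent, so the expected matching size is at least $Y=\sum_i(1-e^{-\mu_i})$. We may assume that $\nu\geq36$ and $Y\leq2\sqrt\nu$, since otherwise the bound is immediate. Put
\[
C=\nu^{1/4},\qquad H=\{i:e^{-\mu_i}<1/C\},\qquad Z_j=\sum_{i\in N_j\setminus H}e^{-\mu_i}.
\]
The agents in $H$ contribute at least $(1-1/C)|H|\geq|H|/2$ to $Y$, so $|H|\leq4\sqrt\nu$. Since $1-e^{-\mu}\geq\mu e^{-\mu}$, the other agents contribute at least $\sum_jZ_j/|N_j|$.

Let $(i,j)$ be a pair of a fixed maximum matching with $i\notin H$. We have $|N_j|\leq|H|+CZ_j$ and $Z_j\geq e^{-\mu_i}$. The function $z/(|H|+Cz)$ is non-decreasing for $z>0$, so
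\[
\frac{Z_j}{|N_j|}\geq\frac{e^{-\mu_i}}{|H|+Ce^{-\mu_i}}\geq\frac{e^{-\mu_i}}{|H|+C}.
\]
Over all such pairs, the numerators sum to at least $\nu-|H|-Y\geq\nu-6\sqrt\nu$. By the inequality of arithmetic and geometric means,
\begin{align*}
Y&\geq(|H|+C)+\frac{\nu-6\sqrt\nu}{|H|+C}-\frac{|H|}C-C\\
&\geq2\sqrt{\nu-6\sqrt\nu}-5C\ \geq\ 2\sqrt\nu-12-5\nu^{1/4}.
\end{align*}
Finally, $\nu\leq n$, and \like\ serves at least one agent whenever $\nu\geq1$. So its ratio is at most $(\frac12+o(1))\sqrt n$. \qed
\end{proof}

\like\ behaves in the same way if all positive utilities are replaced by 1. Its ratio for (ES) is therefore $(\frac12+o(1))\sqrt n$ even with 0/1 utilities. The value 2 stated for \like\ in \cite[Theorem 1]{aw} is only a lower bound, a possibility that the proof there leaves open. Table~\ref{tab:summary} compares the mechanisms.

\begin{table}[h]
\centering
\caption{Guarantees with 0/1 utilities and sincere agents.}\label{tab:summary}
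\begin{tabular}{|l|c|c|c|c|}
\hline
{\bf Mechanism} & {\bf Envy-free} & {\bf Envy} & {\bf Pareto} & {\bf Ratio}\\
 & {\bf ex ante} & {\bf ex post} & {\bf efficient} & {\bf for (ES)}\\ \hline
\like & yes & unbounded & yes & $(\frac12+o(1))\sqrt n$\\
\blike & yes & $\leq1$ & yes & $2$\\
\ranking & no & $\leq1$ & no & $e/(e-1)$\\ \hline
\lrank\ (limit) & yes & $\leq1$ & no & $e/(e-1)$\\
\llike & yes & $\leq2$ & yes & $e/(e-1)$\\ \hline
\end{tabular}
\end{table}

\section{Related Work and Conclusions}\label{sec:rel}

The closest work is \cite{aw} together with \cite{aagw}, which give envy-freeness ex ante with ratio 2. Aleksandrov and Walsh \cite{aw2} later proved that a non-wasteful mechanism satisfies a stronger axiom, shared envy-freeness ex ante, exactly when it has the probabilities of \like. The instance in Theorem~\ref{thm:general} forces a similar conclusion approximately. Example~\ref{ex:envy} is a 0/1 case of the known fact that random serial dictatorship can cause envy \cite{bm}. Offline, 0/1 utilities allow envy-freeness ex ante, envy at most 1 ex post, efficiency and strategy-proofness together \cite{aziz,hpps}.

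Online matching has also been studied with envy between \emph{classes} of agents \cite{hhis}. For that more general problem, Borst and Springer \cite{bs} obtain a fraction $1-e^{\gamma-1}/(\gamma+1)$ of the optimal size with $\frac\gamma2$-approximate class envy-freeness, for each $\gamma\in[0,1]$. Our guarantees concern individual agents and are exact.

Our proofs use several known ideas. The deletion argument in Lemma~\ref{lem:avail} and the recurrence in Lemma~\ref{lem:size} follow the analyses of \ranking\ in \cite{birnbaum,kvv}. D\"urr, Konrad and Renault \cite{dkr} analysed \ranking\ with finitely many random ranks, and our $\gamma_K$ is the guarantee that they prove without a fairness constraint. Lowering a probability to a prescribed value, with the help of simulation if needed, is the attenuation technique of \cite{agm,alaei}. Hiding the real run among simulated ones resembles the use of replicas in \cite{hkm}. What we add is the safety condition \eqref{eq:safe}, and the fact that water-filling rank by rank satisfies it while keeping both envy-freeness and the optimal ratio.

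This also bears on online rounding. Buchbinder, Naor and Wajc \cite{bnw} gave constraints under which two-choice fractional matchings can be rounded online without loss, and obtained the fraction $0.536$. They asked which constraints allow lossless rounding together with the optimal fraction $1-\frac1e$. Safety is an explicit sufficient condition, on shares split by rank, that allows any number of choices and fractions arbitrarily close to $1-\frac1e$. We do not claim that it is necessary.

In conclusion, envy-freeness ex ante leaves the best competitive ratios for all three objectives unchanged with 0/1 utilities. With general utilities, it raises the best ratio for the matching size to order $\sqrt n$. Two questions about 0/1 utilities remain open. Can a mechanism with ratio $\frac e{e-1}$ be both envy-free ex ante and strategy-proof? And can the bound of 2 on the envy ex post in Theorem~\ref{thm:all} be lowered to 1?

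\begin{thebibliography}{99}

\bibitem{agm}
Adamczyk, M., Grandoni, F., Mukherjee, J.: Improved approximation algorithms for stochastic matching. In: ESA (2015)

\bibitem{alaei}
Alaei, S.: Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. SIAM J. Comput. 43(2) (2014)

\bibitem{aagw}
Aleksandrov, M., Aziz, H., Gaspers, S., Walsh, T.: Online fair division: Analysing a food bank problem. In: IJCAI (2015). arXiv:1502.07571

\bibitem{aw}
Aleksandrov, M., Walsh, T.: Most competitive mechanisms in online fair division. arXiv:2006.15909 (2020)

\bibitem{aw2}
Aleksandrov, M., Walsh, T.: Strategy-proofness, envy-freeness and Pareto efficiency in online fair division with additive utilities. arXiv:2006.15900 (2020)

\bibitem{aziz}
Aziz, H.: Simultaneously achieving ex-ante and ex-post fairness. In: WINE (2020). arXiv:2004.02554

\bibitem{birnbaum}
Birnbaum, B., Mathieu, C.: On-line bipartite matching made simple. SIGACT News 39(1) (2008)

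\bibitem{bm}
Bogomolnaia, A., Moulin, H.: A new solution to the random assignment problem. J. Econ. Theory 100(2) (2001)

\bibitem{bs}
Borst, S., Springer, M.: Beyond the half-approximation: Fair and efficient online class matching. arXiv:2605.23408 (2026)

\bibitem{bnw}
Buchbinder, N., Naor, J., Wajc, D.: Lossless online rounding for online bipartite matching (despite its impossibility). In: SODA (2023). arXiv:2106.04863

\bibitem{djk}
Devanur, N.R., Jain, K., Kleinberg, R.D.: Randomized primal-dual analysis of RANKING for online bipartite matching. In: SODA (2013)

\bibitem{dkr}
D\"urr, C., Konrad, C., Renault, M.: On the power of advice and randomization for online bipartite matching. In: ESA (2016). arXiv:1602.07154

\bibitem{hpps}
Halpern, D., Procaccia, A.D., Psomas, A., Shah, N.: Fair division with binary valuations: One rule to rule them all. In: WINE (2020). arXiv:2007.06073

\bibitem{hkm}
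Hartline, J.D., Kleinberg, R., Malekian, A.: Bayesian incentive compatibility via matchings. In: SODA (2011)

\bibitem{hoeffding}
Hoeffding, W.: Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58(301) (1963)

\bibitem{hhis}
Hosseini, H., Huang, Z., Igarashi, A., Shah, N.: Class fairness in online matching. In: AAAI (2023)

\bibitem{kp}
Kalyanasundaram, B., Pruhs, K.: An optimal deterministic algorithm for online $b$-matching. Theor. Comput. Sci. 233 (2000)

\bibitem{kvv}
Karp, R.M., Vazirani, U.V., Vazirani, V.V.: An optimal algorithm for on-line bipartite matching. In: STOC (1990)

\end{thebibliography}

\end{document}
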